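\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Overloaded Community Bail Funds:\\ Monotonicity, Fluid Limits and an Anomalous Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A community bail fund (CBF) collects donations at rate $\lambda_d$, receives bail requests at rate $\lambda_b$, and loses a random fraction $p$ of each bail that it posts. This paper determines how many defendants are released when demand is high and the fund accepts every request it can afford. We use the blocking model of Zhang and Pender. Request sizes have a bounded nonincreasing density that is Lipschitz at zero, as in their exponential model. Trial times have a bounded density, $0<\E p<1$, and moment conditions hold. We prove that, as $\lambda_b/\lambda_d\to\infty$ with $\lambda_d\ge1$, the long-run release rate is asymptotic to a constant times $\lambda_d(\lambda_b/\lambda_d)^{\beta/(1+\beta)}$, where $\E(1-p)^\beta=\beta$. For uniform $p$ the exponent is $(3-\sqrt5)/2$, whereas the best acceptance policies have exponent $1/2$. We characterize the constant and the limiting law of the balance, and neither depends on the trial times. The proof shows that the blocking model is monotone under a suitable coupling and then compares it with a fragmentation process. We also obtain the fluid limit of a large blocking fund, including the fraction of requests of each size that it accepts.
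\end{abstract}

\section{Introduction}

\subsection{Background: How Many People Does a Bail Fund Release?}

A community bail fund pays bail for people who would otherwise wait for trial in jail. When a case ends, the court keeps a fraction of the bail, called the poundage, and returns the rest. One donation can therefore free several people in turn. The number of people freed is the natural measure of a fund's performance.

Gunluk, Zhang and Pender \cite{GZP} introduced a stochastic model of a CBF and studied it by simulation. Zhang and Pender \cite{ZP} proved fluid limits and ordering results for several versions of it, as groundwork for the design of acceptance policies. Their central version is the \emph{blocking model}, in which a request is paid if the current balance covers it and is lost otherwise. Each decision affects the later returns, and so all later decisions. Their results leave open the steady state of this model and the number of defendants that it releases.

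We answer these questions under the assumptions of Section \ref{sec:model}, which include the exponential requests and donations of \cite{ZP}. Let $R$ be the long-run number of releases per unit time, $f$ the density of the requests, and $p$ the poundage. Our main result, Theorem \ref{thm:main}, is that as $\lambda_b/\lambda_d\to\infty$ with $\lambda_d\geq1$,
\begin{equation}\label{eq:main}
R\sim\kappa\,(c\lambda_d)^{\frac1{1+\beta}}\,\big(f(0)\lambda_b\big)^{\frac{\beta}{1+\beta}},
\qquad\text{where}\quad \E(1-p)^\beta=\beta .
\end{equation}
The constant $c$ is given by \eqref{eq:c}. The constant $\kappa$ is the mean of the limiting rescaled balance and depends only on the law of $p$. The result covers a fund with a fixed donation rate as well as a large fund.

The exponent has a simple origin. An overloaded fund spends each inflow almost at once, on a sequence of smaller and smaller bails. These come back separately and are split again. Money thus moves toward smaller sizes, losing poundage at each step, until the pieces are small enough to accumulate in the account before they are spent.

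This has two consequences. First, the exponent depends on the whole law of the poundage, although the mean flow of money depends only on its mean. Second, accepting every affordable request loses a polynomial factor, since a well-chosen cap on the bail amount gives order $\sqrt{\lambda_b\lambda_d}$ (Proposition \ref{prop:opt}). The equilibrium of the delay equation in \cite{ZP} also gives this larger order, so it does not describe the releases of an overloaded blocking fund.

\subsection{Connection to Loss Systems and Fragmentation}

A fund with no donations and no poundage is a classical loss system, whose product-form steady state is described by Kelly \cite{Kelly}. That theory does not cover donations or poundage. Hunt and Kurtz \cite{HK} derive fluid limits of loss networks by averaging over the rapidly changing free capacity, and we use their occupation measure method. Wang and Chakraborty \cite{WC} identify the fluid limit of a loss queue with general service times as the solution of a Volterra--Skorokhod problem. The aggregate balance in Theorem \ref{thm:fluid} solves such a problem. The new part of that theorem is the size-dependent acceptance profile and its uniqueness, which are needed to count people.

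Bertoin and Gnedin \cite{BG} describe fragmentations with loss of mass through a Malthusian exponent. Janson and Neininger \cite{JN} use renewal theory to count the fragments above a given size in the conservative case. Our $\beta$ is a Malthusian exponent, and Lemma \ref{lem:tree} adapts these methods to a splitting law that depends on size. Fragments in those papers evolve independently. In a CBF they merge in one account, and the merging determines both the scale of the balance and the constant $\kappa$.

Coffman, Flatto and Weber \cite{CFW} study the optimal selection of items under a sum constraint, and Bruss and Robertson \cite{BR} give a general upper bound for it. Proposition \ref{prop:opt} is a version of that bound. For uniform sizes, our coupling reduces to a device familiar from this literature: one samples the remaining capacity in place of the item. We build the steady state by the method of Loynes \cite{Loynes}. Lemma \ref{lem:contract} follows the principle of Crandall and Tartar \cite{CT} that monotone, mass-preserving maps are nonexpansive in $L^1$.

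\section{Constructing the Stochastic Model}\label{sec:model}

\subsection{The Blocking Model}

Donations $d_i$ arrive according to a Poisson process $N^d$ of rate $\lambda_d$. Requests arrive at the points $a_j$ of a Poisson process $N^b$ of rate $\lambda_b$. Request $j$ has size $b_j$, trial time $s_j$ and poundage $p_j$, and we put $U_j=1-p_j$. These sequences are i.i.d., and all the primitives are independent. The amount posted for request $j$ is $\ell_j=b_j\one\{b_j\le M(a_j-)\}$, where the balance is
\begin{equation}\label{eq:model}
M(t)=M_0+\underbrace{\sum_{i=1}^{N^d(t)}d_i}_{\text{donated}}
-\underbrace{\sum_{j=1}^{N^b(t)}\ell_j}_{\text{posted}}
+\underbrace{\sum_{j=1}^{N^b(t)}U_j\ell_j\one\{a_j+s_j\le t\}}_{\text{returned}} .
\end{equation}
Defendant $j$ is released if $\ell_j>0$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The request density $f$ is nonincreasing, $f(0):=f(0+)<\infty$, $f(0)-f(x)=O(x)$ as $x\to0$, and $\E b^2<\infty$.
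\item[(A2)] Donations are positive and have moments of all orders.
\item[(A3)] The poundage lies in $[0,1]$ and has mean $p^*\in(0,1)$.
\item[(A4)] Trial times have a bounded density $f_s$ on $(0,\infty)$.
\end{itemize}
Full forfeiture is allowed, as an atom of $p$ at $1$. The function $\gamma\mapsto\E U^\gamma-\gamma$ is continuous and strictly decreasing on $(0,1]$, from $\P(U>0)$ to $-p^*$. Hence it has exactly one zero $\beta\in(0,1)$.

\subsection{Two Scalings}

In the \emph{large fund} scaling of Section \ref{sec:fluid}, the parameters $\lambda_d$, $\lambda_b$ and $M_0$ are multiplied by $\eta\to\infty$. In the \emph{overload} scaling of Section \ref{sec:over}, $\lambda_b/\lambda_d\to\infty$. The laws of $b,d,p,s$ and the acceptance rule stay fixed in both.

The scaling in \cite{ZP} is different, because it compares $b_j$ with the balance divided by $\eta$. That fund accepts a request only if it costs at most a fraction $1/\eta$ of its cash. The delay equation of \cite{ZP} is the limit for this more cautious rule.

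\subsection{Notation of Paper}

\begin{center}
\begin{tabular}{|c|l|}
\hline
$b^*,\ d^*,\ p^*$ & means of $b$, $d$ and $p$\\ \hline
$F,\ F_s$ & distribution functions of $b$ and $s$, with $F(\infty)=1$\\ \hline
$H(x)$ & $\int_0^x zf(z)\,dz$, with $H(\infty)=b^*$\\ \hline
$R(y)$ & stationary rate of posted bails larger than $y$, with $R=R(0)$\\ \hline
$\bar\nu(y)$ & the tail $\nu((y,\infty))$ of a measure $\nu$\\ \hline
$\|\cdot\|_1$ & the norm of $L^1(0,\infty)$\\ \hline
$C$ & a finite constant, which in Section \ref{sec:over} does not depend on $\lambda_b,\lambda_d$\\ \hline
\end{tabular}
\end{center}
We set $f_s=0$ on $(-\infty,0]$. A tail function evaluated at $y/U$ is taken to be zero when $U=0$.

\section{Stochastic Ordering and Steady State}

The blocking model is not monotone when two funds see the same requests. A request of size $5$ turns the balances $4<6$ into $4>1$. In this section we restore the order by generating the posted amounts in another way. For $x\in[0,\infty]$ and $u\in(0,1)$, let
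\[
L(x,u)=F^{-1}\big((F(x)-u)^+\big),\qquad F^{-1}(z)=\inf\{b\ge0:F(b)\ge z\}.
\]

\begin{lemma}\label{lem:L}
If $u$ is uniform, then $L(x,u)$ has the law of $b\one\{b\le x\}$. For fixed $u$, both $L(x,u)$ and $x-L(x,u)$ are nonnegative and nondecreasing in $x$.
\end{lemma}
\begin{proof}
For $y\ge0$ we have $\P(L(x,u)>y)=(F(x)-F(y))^+$, which gives the law. Clearly $L$ is nondecreasing in $x$, and $\ell:=L(x,u)\le x$. Since $F$ is concave, for $\delta>0$,
\[
F(\ell+\delta)\ge F(\ell)+F(x+\delta)-F(x)\ge F(x+\delta)-u .
\]
Hence $L(x+\delta,u)\le\ell+\delta$.
\end{proof}

We may therefore take $\ell_j=L(M(a_j-),u_j)$, with independent uniform marks $u_j$, without changing the joint law of the balance and the posted bails. We use this construction from now on.

\begin{theorem}[Monotonicity with Returns]\label{thm:mono}
Let two funds share their donation times and the variables $(a_j,u_j,s_j)$. Suppose that $M_0'\le M_0$, $d_i'\le d_i$ and $U_j'\le U_j$, and allow the primed fund to throw away cash. Then $M'(t)\le M(t)$ for all $t$, and $\ell_j'\le\ell_j$ for all $j$.
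\end{theorem}
\begin{proof}
Use induction over the events. A request preserves the order of the balances and gives $\ell_j'\le\ell_j$, by Lemma \ref{lem:L}. A return preserves it because $U_j'\ell_j'\le U_j\ell_j$. Donations and discards also preserve it.
\end{proof}

We now extend the marked Poisson processes to the whole time axis.

\begin{theorem}[Steady State]\label{thm:stat}
Suppose that $\lambda_dd^*<p^*\lambda_bb^*$. As $r\to\infty$, the fund started empty at time $-r$ increases to a finite stationary blocking fund $M$. Its rates $R(y)=\lambda_b\int_y^\infty f(x)\P(M(0)>x)\,dx$ satisfy
\begin{equation}\label{eq:mass}
\int_0^\infty R(y)\,dy=\lambda_b\E H(M(0))=\lambda_dd^*/p^* .
\end{equation}
For every initial capital in \eqref{eq:model}, $T^{-1}\E\#\{j:0<a_j\le T,\ \ell_j>0\}\to R$ as $T\to\infty$.
\end{theorem}
\begin{proof}
A later start amounts to setting the earlier donations to zero, so Theorem \ref{thm:mono} gives a stationary increasing limit $M$. A bounded interval contains finitely many donations, requests and trial endings, and $\ell_j\le L(\infty,u_j)<\infty$. Hence either $M\equiv\infty$, or $M$ is everywhere finite and, by continuity of $L$, follows the blocking dynamics. By ergodicity, one of these alternatives has probability one.

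For a fund started at time zero, put $q(t)=\lambda_b\E H(M(t))$. Then
\begin{equation}\label{eq:mean}
0\le\E M(t)=M_0+\lambda_dd^*t-\int_0^tq(a)\big(1-(1-p^*)F_s(t-a)\big)\,da .
\end{equation}
When $M_0=0$, $q$ increases to its stationary value. By \eqref{eq:mean}, that value is at most $\lambda_dd^*/p^*<\lambda_bb^*$. So the stationary fund is finite. Its increments are integrable, and they have mean zero by the ergodic theorem, because $M(k)/k\to0$ in probability. This is \eqref{eq:mass}.

For $M_0=0$ the last claim follows by monotone convergence. For general $M_0$, Theorem \ref{thm:mono} and \eqref{eq:mean} show that $q$ exceeds its value for the empty start by a nonnegative function with integral at most $M_0/p^*$. The claim now follows from the inequality
\begin{equation}\label{eq:FH}
0\le F(x')-F(x)\le F(\delta)+\big(H(x')-H(x)\big)/\delta\qquad(x\le x',\ \delta>0)
\end{equation}
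by averaging over time and letting $\delta\to0$.
\end{proof}

\section{Fluid Limit of the Blocking Model}\label{sec:fluid}

When events are frequent and cash is short, the balance changes much faster than the collection of open cases. In this section we describe the resulting local equilibrium. The first two lemmas serve both scalings.

\subsection{Local Equilibrium of the Balance}

\begin{definition}[Balance Equation]
Let $\varphi\ge0$ be bounded and nonincreasing, let $\Phi(x)=\int_0^x\varphi$, and let $\nu$ be a finite measure on $(0,\infty)$. A probability measure $\mu$ on $[0,\infty]$ \emph{balances} $(\nu,\varphi)$ if, for almost every $y>0$,
\begin{equation}\label{eq:bal}
\int_{[0,y]}\bar\nu(y-x)\,\mu(dx)=\int_{(y,\infty)}\big(\Phi(x)-\Phi(x-y)\big)\,\mu(dx).
\end{equation}
Its \emph{acceptance profile} is $A(x)=\mu((x,\infty])$.
\end{definition}

The two sides are the rates of upward and downward crossings of level $y$, when inflows have intensity $\nu$ and requests have intensity $\varphi(x)\,dx$.

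\begin{lemma}[Contraction]\label{lem:contract}
Suppose that $\varphi$ is constant or that $\int x\varphi(x)\,dx<\infty$. If $\mu$ and $\mu'$ have no mass at $\infty$ and balance $(\nu,\varphi)$ and $(\nu',\varphi)$, then
\[
\int_0^\infty x\varphi(x)|A(x)-A'(x)|\,dx\le\|\bar\nu-\bar\nu'\|_1 .
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:contract}. \end{proof}

Consider a sequence of blocking funds $X_\eta$ on a time set $\T$, where $\eta\to\infty$. The laws of $p$ and $s$ are fixed, and requests with size in $dx$ arrive at rate $\eta\varphi_\eta(x)\,dx$. We treat two cases.
\begin{itemize}
\item[(I)] $\T=[0,\infty)$ and $\varphi_\eta=\varphi=\lambda_bf$. Donations have intensity $\eta\nu^0$, where $\nu^0=\lambda_d\P(d\in\cdot)$.
\item[(II)] $\T=\mathbb R$ and the funds are those of Theorem \ref{thm:stat}. The functions $\varphi_\eta\le1$ are nonincreasing and converge pointwise to $\varphi\equiv1$. The donation rate is $o(\eta)$, we put $\nu^0=0$, and
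\begin{equation}\label{eq:tight}
\lim_{K\to\infty}\limsup_{\eta\to\infty}\int_K^\infty\varphi_\eta(x)\P(X_\eta(0)>x)\,dx=0 .
\end{equation}
\end{itemize}
A family $(\mu_t)$ with profiles $A_t$ determines inflow measures $\nu_t$ through
\begin{equation}\label{eq:B}
B_t(y)=\int_{\T}f_s(t-a)\int_y^\infty\varphi(x)A_a(x)\,dx\,da,\qquad
\bar\nu_t(y)=\bar\nu^0(y)+\E_U B_t(y/U),
\end{equation}
where $\E_U$ averages over $U$ only.

\begin{lemma}[Averaging]\label{lem:avg}
In both cases, the measures $dt\,\delta_{X_\eta(t)}(dx)$ on $\T\times[0,\infty]$ are relatively compact in law. Every limit $dt\,\mu_t(dx)$ has the following properties.
\begin{itemize}
\item[(a)] Almost surely, $\mu_t$ balances $(\nu_t,\varphi)$ for almost every $t$. In case (II), also $\mu_t(\{\infty\})=0$ for almost every $t$.
\item[(b)] For fixed $t,y$, the sum $\eta^{-1}\sum_jf_s(t-a_j)\one\{\ell_j>y\}$ converges in law to $B_t(y)$ along the same subsequence.
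\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{app:avg}. \end{proof}

For two families of profiles, \eqref{eq:B} gives
\begin{equation}\label{eq:loop}
\|\bar\nu_t-\bar\nu_t'\|_1\le(1-p^*)\|B_t-B_t'\|_1,\qquad
\|B_t-B_t'\|_1\le\int_\T f_s(t-a)\int_0^\infty x\varphi\,|A_a-A_a'|\,dx\,da .
\end{equation}
Together with Lemma \ref{lem:contract}, these inequalities show that one cycle of posting and returning contracts differences by the factor $1-p^*$.

\subsection{Convergence to the Fluid Limit}

Let $M_\eta$ be the fund \eqref{eq:model} with parameters $\eta\lambda_d$, $\eta\lambda_b$ and $\eta M_0$. This is case (I).

\begin{theorem}[Fluid Limit with Acceptance Profile]\label{thm:fluid}
There are a continuous function $m\ge0$ and probability measures $(\mu_t)_{t\geq0}$ on $[0,\infty]$ such that, with $q(t)=\lambda_b\int H\,d\mu_t$,
\begin{itemize}
\item[(i)] $m(t)=M_0+\lambda_dd^*t-\int_0^tq(a)\big(1-(1-p^*)F_s(t-a)\big)\,da$;
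\item[(ii)] $\mu_t=\delta_\infty$ for almost every $t$ with $m(t)>0$;
\item[(iii)] $\mu_t$ balances $(\nu_t,\lambda_bf)$ for almost every $t$.
\end{itemize}
These conditions determine $m$, and they determine $f(x)A_t(x)$ almost everywhere. For all $T,y\ge0$, in probability as $\eta\to\infty$,
\[
\sup_{t\le T}\Big|\frac{M_\eta(t)}\eta-m(t)\Big|\to0,\qquad
\frac{\#\{j:a_j\le T,\ \ell_j>y\}}{\eta}\to\lambda_b\int_0^T\!\!\int_y^\infty f(x)A_t(x)\,dx\,dt .
\]
\end{theorem}
\begin{proof}
Put $q_\eta=\lambda_bH(M_\eta)$. At a fixed time, the three sums in \eqref{eq:model}, divided by $\eta$, are within $O(\eta^{-1/2})$ in $L^2$ of
\[
\lambda_dd^*t,\qquad\int_0^tq_\eta(a)\,da,\qquad(1-p^*)\int_0^tF_s(t-a)q_\eta(a)\,da .
\]
This is the isometry for compensated Poisson integrals. The sums are nondecreasing and these functions are uniformly Lipschitz, so the errors vanish uniformly on $[0,T]$ in probability. Similarly, the scaled count differs from $\lambda_b\int_0^T(F(M_\eta(t))-F(y))^+dt$ by a vanishing error. The functions $H$ and $F$ are continuous on $[0,\infty]$. Hence, along each convergent subsequence in Lemma \ref{lem:avg}, the displayed limits hold in law for a possibly random pair $(m,\mu)$ that satisfies (i) and (iii). It satisfies (ii) because, in a Skorokhod representation, $M_\eta\to\infty$ on $\{m>0\}$. It remains to prove uniqueness.

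Let $m^\infty$ be the right side of (i) with $q\equiv\lambda_bb^*$, and put $\zeta(t)=\int_0^t(\lambda_bb^*-q)$. Then $m=m^\infty+\zeta-(1-p^*)f_s*\zeta$, and $\zeta$ increases only when $m=0$. Skorokhod's formula gives
\[
\zeta(t)=\sup_{a\le t}\big((1-p^*)(f_s*\zeta)(a)-m^\infty(a)\big)^+ .
\]
The right side is a contraction in the uniform norm on $[0,T]$. So $\zeta$, $m$ and $q$ are unique; compare \cite{WC}.

If $q(t)=\lambda_bb^*$, then $fA_t=f$ almost everywhere. At almost every other time, $m(t)=m'(t)=0$, and so $\|\bar\nu_t\|_1=m'(t)+q(t)=q(t)$. Write $\alpha=\mu_t([0,\infty))$. Integrating \eqref{eq:bal} over $y$ gives
\begin{equation}\label{eq:alpha}
\alpha q(t)=q(t)-(1-\alpha)\lambda_bb^*,
\end{equation}
which forces $\alpha=1$. Thus Lemma \ref{lem:contract} applies at these times. For two solutions, the bounded function $\delta(t)=\lambda_b\int xf|A_t-A_t'|\,dx$ therefore satisfies $\delta\le(1-p^*)f_s*\delta$ almost everywhere, by \eqref{eq:loop}. Hence $\delta=0$ almost everywhere.
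\end{proof}

\section{The Overloaded Fund}\label{sec:over}

In this section we prove \eqref{eq:main}. There are three steps.
\begin{enumerate}
\item We analyze a forest in which different inflows never merge (Section \ref{sec:tree}).
\item We bound the difference between this forest and the fund (Section \ref{sec:compare}).
\item We use that bound to select a unique solution of the balance equation (Section \ref{sec:limit}).
\end{enumerate}

\subsection{The Fragmentation Tree of a Donation}\label{sec:tree}

Each node $v$ of the tree has a size $x_v>0$. It posts a bail $b_v$ with density $f/F(x_v)$ on $(0,x_v)$. Its children are a \emph{remainder} $v0$ of size $x_v-b_v$ and a \emph{return} $v1$ of size $U_vb_v$. Nodes of size zero are omitted, and different nodes use independent randomness. The root has size $x$ under $\E_x$ and has the law of $d$ under $\E$. Write $|v|$ for the depth of $v$, and let
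\[
Z(y)=\#\{v:x_v>y\},\qquad n(y)=\E\#\{v:b_v>y\}.
\]
For small $x_v$ the ratio $b_v/x_v$ is nearly uniform. A split then multiplies the expected sum of the $\gamma$th powers of the sizes by about $(1+\E U^\gamma)/(1+\gamma)$. This factor equals one at $\gamma=\beta$.

\begin{lemma}[Tree Estimates]\label{lem:tree}\leavevmode
\begin{itemize}
\item[(a)] $\E Z(y)^2\le Cy^{-2\beta}$ for $y\le1$, and $\E Z(y)^2$ decays faster than every power as $y\to\infty$.
\item[(b)] $\E_x\sum_vb_v=x/p^*$. In particular, $\|n\|_1=d^*/p^*$.
\item[(c)] $n(y)\sim cy^{-\beta}$ as $y\to0$, where
\begin{equation}\label{eq:c}
c=\frac{W}{\beta\big(1+\E[U^\beta\log(1/U)]\big)},\qquad
W=\lim_{k\to\infty}\E\sum_{|v|=k}x_v^\beta\in[\E d^\beta,\infty).
\end{equation}
If $d\le D$ almost surely and $f$ is constant on $(0,D)$, then $W=\E d^\beta$.
\item[(d)] Fix $k$. The expected number of pairs of nodes larger than $y$ whose connecting path has at most $k$ return edges is $o(y^{-2\beta})$ as $y\to0$.
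\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{app:tree}. \end{proof}

Now attach an independent tree to every donation on the time axis. Node $v$ is alive on $[\sigma_v,\tau_v)$. Given all the sizes, the lifetimes are independent and exponential with rates $\lambda_bF(x_v)$. A root is born at its donation time, and
\[
\sigma_{v0}=\tau_v,\qquad\sigma_{v1}=\tau_v+s_v,
\]
with independent trial times $s_v$. We compare this stationary forest with the stationary fund through the sums
\[
\widehat S(y)=\sum_vf_s(-\tau_v)\one\{b_v>y\},\qquad S(y)=\sum_jf_s(-a_j)\one\{\ell_j>y\}.
\]
Their means are $\lambda_dn(y)$ and $R(y)$. The next lemma shows that $\widehat S(y)$ concentrates for small $y$, even when the donation rate is fixed.

\begin{lemma}\label{lem:var}
As $y\to0$, $\lambda_d^{-1}y^{2\beta}\operatorname{Var}\widehat S(y)\to0$, uniformly in $\lambda_b$ and $\lambda_d$.
\end{lemma}
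\begin{proof}
Let $\hat f_s$ be the characteristic function of $s$, which is square integrable by (A4). The variance formula for Poisson sums and Plancherel's identity give
\[
\operatorname{Var}\widehat S(y)=\frac{\lambda_d}{2\pi}\,\E\sum_{v,w:\ b_v,b_w>y}\int|\hat f_s(\theta)|^2e^{i\theta(\tau_v-\tau_w)}\,d\theta,
\]
where the sum is over one tree. Suppose the path from $v$ to $w$ has $k$ return edges. Given the sizes, $\tau_v-\tau_w$ is a signed sum of $k$ independent trial times plus an independent term. The pair therefore contributes at most $\alpha_k=\int|\hat f_s|^{2+k}$. Since $|\hat f_s(\theta)|<1$ for $\theta\ne0$, we have $\alpha_k\downarrow0$. By Lemma \ref{lem:tree}(a) and (d), the upper limit in question is at most $C\alpha_k$ for every $k$.
\end{proof}

\subsection{Comparing the Fund with the Forest}\label{sec:compare}

Define a scale of money and a scale of speed by
\begin{equation}\label{eq:eps}
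\eps=\Big(\frac{c\lambda_d}{f(0)\lambda_b}\Big)^{\frac1{1+\beta}},\qquad
\eta=f(0)\lambda_b\eps=c\lambda_d\eps^{-\beta}.
\end{equation}

\begin{proposition}[Comparison]\label{prop:compare}
Let $\lambda_d\ge1$, $\eps\le1$ and $\lambda_dd^*<p^*\lambda_bb^*$. There is a function $\rho\ge0$ with $\|\rho\|_1\le C\lambda_d\eps^{1-\beta}$ such that, for all $y>0$ and $z\ge0$,
\begin{equation}\label{eq:compare}
\E|S(y)-z|\le\E|\widehat S(y)-z|+\rho(y).
\end{equation}
\end{proposition}
\begin{proof}
A \emph{collision} is an ordered pair $(v,w)$ of distinct nodes of the forest such that $w$ is a root or a return and $\sigma_w\in[\sigma_v,\tau_v)$. Neither node can then be an ancestor of the other. The \emph{loser} is $w$ if $x_w\le x_v$, and is $v$ otherwise. A node is \emph{spoiled} if it or one of its ancestors loses a collision. Let $\rho_0(y)$ be the rate at which spoiled nodes post bails larger than $y$.

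\emph{Step 1: a smaller fund.} Start a fund empty at time $-r$. At each inflow, let it keep only the larger of its cash and the inflow. By Theorems \ref{thm:mono} and \ref{thm:stat}, it can be coupled so that each of its bails is at most the corresponding bail of the stationary fund.

The smaller fund can also be realized inside the forest. It holds at most one node. When that node $v$ dies, the fund posts $b_v$, holds $v0$, and later receives $v1$. When it receives a root or a return while holding a node, it drops the loser of that collision. These choices use only the past. A held node of size $x$ thus posts a bail in $db$ at rate $\lambda_bf(b)\one\{b<x\}\,db$, so the realization has the correct law.

By induction on depth, every unspoiled node from a donation made after $-r$ is held for its whole life. Letting $r\to\infty$, we obtain
\begin{equation}\label{eq:oneside}
\E[S(y)\wedge z]\ge\E[\widehat S(y)\wedge z]-\rho_0(y),\qquad 0\le z\le\infty .
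\end{equation}

\emph{Step 2: counting collisions.} Let $J(y)$ be the rate of collisions in which both nodes are larger than $y$. Such nodes have mean lifetime at most $1/(\lambda_bF(y))$. By the Mecke formula for the Poisson process of trees, pairs from different trees contribute at most $(\lambda_d\E Z(y))^2/(\lambda_bF(y))$.

Within one tree, $w$ must be a return and $v$ cannot descend from it. The last trial time in $\sigma_w$ is independent of the sizes, of $[\sigma_v,\tau_v)$ and of the rest of $\sigma_w$. Given the sizes, the pair therefore collides with probability at most $\|f_s\|_\infty/(\lambda_bF(y))$. Lemma \ref{lem:tree}(a) and $\lambda_d\ge1$ yield, for all $y>0$,
\begin{equation}\label{eq:J}
J(y)\le\big(\lambda_d^2+\lambda_d\|f_s\|_\infty\big)\frac{\E Z(y)^2}{\lambda_bF(y)}\le C\frac{\lambda_d^2}{\lambda_b}\,y^{-1-2\beta}.
\end{equation}

\emph{Step 3: the spoiled money.} First, $\int_0^\eps\rho_0\le\lambda_d\int_0^\eps n\le C\lambda_d\eps^{1-\beta}$. Next, every spoiled bail larger than $\eps$ lies in the subtree of a loser larger than $\eps$. Given that a pair collides, and given its two sizes, the sizes in the loser's subtree have their usual law. By Lemma \ref{lem:tree}(b), this subtree posts $(x_v\wedge x_w)/p^*$ on average. By stationarity, counting that money at the time of the collision does not change its rate. Hence
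\[
\int_\eps^\infty\rho_0\le\frac1{p^*}\Big(\eps J(\eps)+\int_\eps^\infty J\Big)
\le C\frac{\lambda_d^2}{\lambda_b}\eps^{-2\beta}\le C\lambda_d\eps^{1-\beta},
\]
by \eqref{eq:J} and \eqref{eq:eps}.

\emph{Step 4: conservation of money.} Put $\rho(y)=R(y)-\lambda_dn(y)+2\rho_0(y)$. It is nonnegative by \eqref{eq:oneside} with $z=\infty$. The functions $R(\cdot)$ and $\lambda_dn$ have the same integral, by \eqref{eq:mass} and Lemma \ref{lem:tree}(b). So $\|\rho\|_1=2\|\rho_0\|_1$. Finally, \eqref{eq:compare} follows from \eqref{eq:oneside} and the identity $|x-z|=x+z-2(x\wedge z)$.
\end{proof}

\subsection{Convergence to the Overload Limit}\label{sec:limit}

\begin{theorem}[Overload Law]\label{thm:main}
Assume (A1)--(A4). There is exactly one law of an integrable random variable $Y\ge0$ such that $B(y)=\E(Y-y)^+$ satisfies
\begin{equation}\label{eq:Y}
y\,\P(Y>y)=\E\Big[B\Big(\frac{y-Y}{U}\Big);\ Y\le y\Big]\ \text{ for a.e. }y>0,
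\qquad\int_0^\infty|B(y)-y^{-\beta}|\,dy<\infty .
\end{equation}
Here $U$ is independent of $Y$. This law depends only on the law of $p$, and $\P(Y>y)\sim\beta y^{-1-\beta}$ as $y\to\infty$.

Let $\lambda_b/\lambda_d\to\infty$ along any sequence with $\lambda_d\ge1$, and define $\eps,\eta$ by \eqref{eq:eps}. Then the stationary blocking fund satisfies
\[
M(0)/\eps\Rightarrow Y,\qquad R(\eps y)/\eta\to\E(Y-y)^+\quad\text{for every }y\ge0 .
\]
In particular, \eqref{eq:main} holds with $\kappa=\E Y\in(0,\infty)$.
\end{theorem}
\begin{proof}
Measure money in units of $\eps$, so that the balance is $X_\eta=M/\eps$. Requests have intensity $\eta\varphi_\eta(x)\,dx$ with $\varphi_\eta(x)=f(\eps x)/f(0)$. Also $\eta\to\infty$ and $\lambda_d=o(\eta)$. Taking $z=0$ in \eqref{eq:compare} gives $R(y)\le\lambda_dn(y)+\rho(y)$. Since $R(\cdot)$ is nonincreasing and $n(y)\le Cy^{-\beta}$, for $K\ge1$ we have
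\begin{equation}\label{eq:tail}
\int_K^\infty\varphi_\eta(x)\P(X_\eta(0)>x)\,dx=\frac{R(K\eps)}{\eta}
\le\frac1{K\eps\eta}\int_0^{K\eps}(\lambda_dn+\rho)\le CK^{-\beta}.
\end{equation}
We are therefore in case (II) of Lemma \ref{lem:avg}. Let $(\mu_t)$ be a limit point. Its law is invariant under time shifts.

For fixed $y>0$, Lemmas \ref{lem:tree}(c) and \ref{lem:var} show that $\widehat S(\eps y)/\eta\to y^{-\beta}$ in $L^2$. Apply \eqref{eq:compare} at $\eps y$ with $z=\eta y^{-\beta}$. By Lemma \ref{lem:avg}(b),
\[
\E|B_0(y)-y^{-\beta}|\le\liminf\rho(\eps y)/\eta .
\]
The integral of $\rho(\eps y)/\eta$ over $y$ is at most $C$. Fatou's lemma and stationarity give
\begin{equation}\label{eq:finite}
\E\int_0^\infty|B_t(y)-y^{-\beta}|\,dy\le C\qquad\text{for every }t .
\end{equation}

Now take two independent limit points, from the same subsequence or from different ones. By \eqref{eq:finite}, $\delta=\E\|B_t-B_t'\|_1$ is finite, and it does not depend on $t$. Lemma \ref{lem:avg}(a), Lemma \ref{lem:contract} and \eqref{eq:loop} give $\delta\le(1-p^*)\delta$. Hence $\delta=0$, and Lemma \ref{lem:contract} then gives $\mu_t=\mu_t'$ for almost every $t$, almost surely. Independent random measures that agree almost surely are deterministic. So there is a single, deterministic limit point. By stationarity, it is $dt\,\mu(dx)$ for one law $\mu$ on $[0,\infty)$.

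Let $Y$ have law $\mu$. Taking expectations of the occupation measures gives $X_\eta(0)\Rightarrow Y$. With \eqref{eq:tail}, this gives $\E Y<\infty$ and $R(\eps y)/\eta\to\E(Y-y)^+$. Equations \eqref{eq:bal} and \eqref{eq:finite} become \eqref{eq:Y}. Any two solutions of \eqref{eq:Y} satisfy $\|B-B'\|_1<\infty$, so the same contraction shows that they coincide.

Finally, $B$ is nonincreasing and lies at finite $L^1$ distance from $y^{-\beta}$. The integral of the latter function over $[y,\gamma y]$ tends to infinity with $y$, for each $\gamma>1$. Hence $B(y)\sim y^{-\beta}$, and in particular $\E Y>0$. The monotone density theorem gives the tail of $Y$.
\end{proof}

\subsection{Examples and the Cost of Blocking}

The three poundage laws below all have mean $1/2$. The second is the one simulated in \cite{ZP}.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Law of $p$ & $\beta$ & Exponent $\beta/(1+\beta)$\\ \hline\hline
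$0$ or $1$ with equal probability & $1/2$ & $1/3$\\ \hline
uniform on $[0,1]$ & $(\sqrt5-1)/2$ & $(3-\sqrt5)/2\approx0.382$\\ \hline
constant $1/2$ & the root of $\beta=2^{-\beta}$ & $\approx0.391$\\ \hline
\end{tabular}
\end{center}
When each bail is either returned in full or forfeited, $\kappa$ has a closed form.

\begin{proposition}[Pure Forfeiture]
If $p\in\{0,1\}$ almost surely, then $\beta=1-p^*$, $c=W/\beta$ and
\[
\kappa=\frac1\beta\Big(\frac{\pi\beta^2}{\sin\pi\beta}\Big)^{\frac1{1+\beta}} .
\]
\end{proposition}
\begin{proof}
The first two formulas are immediate. Put $g(\theta)=\int_0^\infty(1-e^{-\theta x})\P(Y>x)\,dx$. Then $g(\infty)=\kappa$, and $g(\theta)=\theta\int e^{-\theta y}B(y)\,dy\sim\Gamma(1-\beta)\theta^\beta$ as $\theta\to0$. The Laplace transform of \eqref{eq:Y} reads $\theta g'=\beta g(1-\theta\kappa+\theta g)$. Equivalently,
\[
\big(\theta^\beta e^{-\beta\kappa\theta}/g(\theta)\big)'=-\beta\theta^\beta e^{-\beta\kappa\theta}.
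\]
Integrating over $(0,\infty)$ gives $(\beta\kappa)^{1+\beta}=\beta\,\Gamma(1+\beta)\Gamma(1-\beta)=\pi\beta^2/\sin\pi\beta$.
\end{proof}

We close by comparing blocking with other acceptance rules. A \emph{policy} pays each request in full or declines it, using the past and the size of the request, and keeps the balance nonnegative.

\begin{proposition}[Best Release Rate]\label{prop:opt}
Suppose that $\lambda_dd^*<p^*\lambda_bb^*$, and let $m^*$ solve $p^*\lambda_bH(m^*)=\lambda_dd^*$. The supremum of the long-run expected release rate over all policies is $R^{\rm opt}=\lambda_bF(m^*)$. As $\lambda_b/\lambda_d\to\infty$ with $\lambda_d\ge1$,
\[
R^{\rm opt}\sim\sqrt{2f(0)d^*\lambda_b\lambda_d/p^*},\qquad
R^{\rm opt}/R\asymp(\lambda_b/\lambda_d)^{\frac{1-\beta}{2(1+\beta)}} .
\]
\end{proposition}
\begin{proof}
Nonnegativity of the balance gives $p^*\E\sum_{a_j\le T}\ell_j\le M_0+\lambda_dd^*T$. Also $\one\{\ell_j>0\}\le\ell_j/m^*+(1-b_j/m^*)^+$. Summing over $j$ bounds the long-run rate by $\lambda_bF(m^*)$.

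Conversely, fix $m<m^*$ and accept exactly the affordable requests of size at most $m$. The balance is at least that of a fund which accepts all requests of size at most $m$ on credit. By the strong law, the latter balance grows linearly at rate $\lambda_dd^*-p^*\lambda_bH(m)>0$. So only finitely many such requests are blocked, and the release rate is $\lambda_bF(m)$. Let $m\uparrow m^*$. The asymptotic statements follow from $H(m)\sim f(0)m^2/2$ and Theorem \ref{thm:main}.
\end{proof}

\paragraph{Remark.} The level $m^*$ is also the equilibrium of the delay equation in \cite{ZP}, at which exactly the requests below $m^*$ are accepted. That equilibrium thus corresponds to the release rate $R^{\rm opt}$.

\section{Conclusion}

Under (A1)--(A4), the blocking model is monotone in a suitable coupling and has a fluid limit that determines who is accepted. In overload, with the donation rate bounded below, it releases defendants according to the power law \eqref{eq:main}. The poundage sets the exponent, the trial times have no effect at leading order, and a cap on bail amounts gains a polynomial factor.

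The results have two limitations. The coupling needs a nonincreasing request density, and the power law relies on arbitrarily small requests. With a minimum bail $b_{\min}$, the release rate could not exceed $\lambda_dd^*/(p^*b_{\min})$. In addition, we have not proved a rate of convergence in \eqref{eq:main}.

\begin{thebibliography}{99}
\bibitem{BG} J. Bertoin and A. Gnedin. Asymptotic laws for nonconservative self-similar fragmentations. \emph{Electron. J. Probab.} 9:575--593, 2004.
\bibitem{BR} F. T. Bruss and J. B. Robertson. `Wald's lemma' for sums of order statistics of i.i.d. random variables. \emph{Adv. Appl. Probab.} 23:612--623, 1991.
\bibitem{CFW} E. G. Coffman, L. Flatto and R. R. Weber. Optimal selection of stochastic intervals under a sum constraint. \emph{Adv. Appl. Probab.} 19:454--473, 1987.
\bibitem{CT} M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78:385--390, 1980.
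\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{GZP} S. Gunluk, Y. Zhang and J. Pender. Simulating justice: simulation of stochastic models for community bail funds. \emph{Proc. Winter Simulation Conference}, 2023.
\bibitem{HK} P. J. Hunt and T. G. Kurtz. Large loss networks. \emph{Stochastic Process. Appl.} 53:363--378, 1994.
\bibitem{JN} S. Janson and R. Neininger. The size of random fragmentation trees. \emph{Probab. Theory Related Fields} 142:399--442, 2008.
\bibitem{Kelly} F. P. Kelly. Loss networks. \emph{Ann. Appl. Probab.} 1:319--378, 1991.
\bibitem{Loynes} R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} 58:497--520, 1962.
\bibitem{WC} M. Wang and P. Chakraborty. Volterra--Skorokhod reflection and fluid limits of loss queues. arXiv:2610.22607, 2026.
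\bibitem{ZP} Y. Zhang and J. Pender. Community bail fund systems: fluid limits and approximations. arXiv:2507.05490, 2025.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:contract}}\label{app:contract}

Extend $A$ and $A'$ by $1$ to the negative half-line, and put $D=A-A'$. The left side of \eqref{eq:bal} is $\int(A(y-z)-A(y))\,\nu(dz)$. Since $\Phi(x)-\Phi(x-y)=\Phi(y)-\int_y^x(\varphi(z-y)-\varphi(z))\,dz$, the right side is
\[
\Phi(y)A(y)-\int_y^\infty\big(\varphi(z-y)-\varphi(z)\big)A(z)\,dz .
\]
Subtracting the two balance equations gives
\begin{align*}
\big(\Phi(y)+\bar\nu(0)\big)D(y)={}&\int D(y-z)\,\nu(dz)+\int_y^\infty\big(\varphi(z-y)-\varphi(z)\big)D(z)\,dz\\
&+\int_{[0,y]}(\bar\nu-\bar\nu')(y-x)\,\mu'(dx).
\end{align*}
Take absolute values and integrate over $y\in[0,K]$. The first term on the right contributes at most $\bar\nu(0)\int_0^K|D|$, and the third at most $\|\bar\nu-\bar\nu'\|_1$. In the second, the kernel is nonnegative and $\int_0^z(\varphi(z-y)-\varphi(z))\,dy=\Phi(z)-z\varphi(z)$. After cancellation,
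\[
\int_0^Kz\varphi(z)|D(z)|\,dz\le\|\bar\nu-\bar\nu'\|_1+\int_K^\infty|D(z)|\int_0^K\big(\varphi(z-y)-\varphi(z)\big)\,dy\,dz .
\]
The last term is zero if $\varphi$ is constant. Otherwise it is at most $\sup_{z>K}|D(z)|\int x\varphi(x)\,dx$. This tends to zero as $K\to\infty$, because neither measure has mass at infinity. \qed

\subsection{Proof of Lemma \ref{lem:avg}}\label{app:avg}

The measures on $\T\times[0,\infty]$ with Lebesgue time marginal form a compact metrizable space in the vague topology. This gives relative compactness of the occupation measures $\mu^\eta$. In case (II), $X_\eta(0)$ is tight, because $\varphi_\eta(K+1)\P(X_\eta(0)>K+1)$ is at most the integral in \eqref{eq:tight}. The limits then have no mass at infinity. In both cases, the mean rate of posted bails is $O(\eta)$, uniformly in time.

\emph{Step 1: sums over past bails.} For a bounded measurable function $\psi\ge0$, let
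\[
I_t^K(\mu)=\int_\T f_s(t-a)\int_0^K\psi(x)\varphi(x)A_a(x)\,dx\,da .
\]
For finite $K$, the inner integral is the $\mu_a$-integral of the continuous function $z\mapsto\int_0^{z\wedge K}\psi\varphi$. Hence $I_t^K$ is bounded and continuous in $\mu$. It is equicontinuous in $t$, because translation of $f_s$ is continuous in $L^1$.

Let $k(r,s)\ge0$ satisfy $\E k(r,s)=f_s(r)$ for almost every $r>0$, where $s$ is a trial time. We claim that
\begin{equation}\label{eq:lln}
\lim_{K\to\infty}\limsup_{\eta\to\infty}\sup_t\,\E\Big|\frac1\eta\sum_{a_j<t,\ \ell_j>0}k(t-a_j,s_j)\psi(\ell_j)-I_t^K(\mu^\eta)\Big|=0 .
\end{equation}
Use the filtration that reveals all marks of a request at its arrival. The points $(a_j,\ell_j,s_j)$ with $\ell_j>0$ have compensator
\[
\eta\varphi_\eta(x)\one\{X_\eta(a-)>x\}f_s(s)\,da\,dx\,ds .
\]
Put $k_N=(k\wedge N)\one\{r\le N\}$. With $k_N$ in place of $k$, the scaled sum differs from its compensator by $O(\eta^{-1/2})$ in $L^2$. Replacing $k$ by $k_N$ changes each of them by at most $C\int\E(k-k_N)(r,s)\,dr$ in $L^1$, and this tends to zero as $N\to\infty$. The part of the compensator with $x>K$ is negligible, by integrability of $\varphi$ in case (I) and by \eqref{eq:tight} in case (II). On $(0,K]$, $\varphi_\eta\to\varphi$ uniformly. This proves \eqref{eq:lln}.

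For a limit point $\mu$, the means $\E I_t^K(\mu)$ are bounded uniformly in $K$. Thus $I_t^\infty(\mu)$ and $\nu_t$ are almost surely finite. Taking $k(r,s)=f_s(r)$ and $\psi=\one_{(y,\infty)}$ proves (b).

\emph{Step 2: the balance equation.} Now use the filtration that reveals $(p_j,s_j)$ only at time $a_j+s_j$. The balance is adapted to it. An open case of age $r$ closes at rate $h(r)=f_s(r)/(1-F_s(r))$, with $h=0$ where $F_s=1$. Fix $\theta>0$, and take
\[
k(r,s)=h(r)\one\{s\ge r\},\qquad\psi(x)=\E(1-e^{-\theta Ux}).
\]
Write $\Psi_t^\eta$ for the scaled sum in \eqref{eq:lln}. The drift of $\eta^{-1}e^{-\theta X_\eta(t)}$ is
\[
\mathcal D_\eta(X_\eta(t))-e^{-\theta X_\eta(t)}\big(\psi^0_\eta+\Psi^\eta_t\big).
\]
Here the donation term $\psi_\eta^0$ tends to $\psi^0=\int(1-e^{-\theta z})\,\nu^0(dz)$, and
\[
\mathcal D_\eta(x)=\int_0^x\big(e^{-\theta(x-b)}-e^{-\theta x}\big)\varphi_\eta(b)\,db
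=\theta\int_0^xe^{-\theta y}\big(\Phi_\eta(x)-\Phi_\eta(x-y)\big)\,dy,
\]
with $\Phi_\eta(x)=\int_0^x\varphi_\eta$. The functions $\mathcal D_\eta$ are uniformly bounded. They converge locally uniformly to the function $\mathcal D$ defined with $\varphi$, which extends continuously to $[0,\infty]$. In case (I), $\mathcal D_\eta=\mathcal D$ and $\mathcal D(\infty)=0$.

On an interval $[t_0,t_1]$, the process $\eta^{-1}e^{-\theta X_\eta}$ is bounded by $1/\eta$ and makes $O(\eta)$ jumps on average. Its martingale part is therefore $O(\eta^{-1/2})$ in $L^2$, and so is its integrated drift. Consider the bounded continuous functional
\[
\mathcal J_K(\mu)=\int_{t_0}^{t_1}\int\Big(\mathcal D(x)-e^{-\theta x}\big(\psi^0+I_t^K(\mu)\big)\Big)\,\mu_t(dx)\,dt .
\]
By \eqref{eq:lln}, and by tightness in case (II), $\lim_K\limsup_\eta\E|\mathcal J_K(\mu^\eta)|=0$. By Fatou's lemma, every limit point satisfies $\mathcal J_\infty(\mu)=0$ almost surely.

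Let $t_0,t_1,\theta$ range over the rationals, and note that $\psi^0+I_t^\infty=\theta\int_0^\infty e^{-\theta z}\bar\nu_t(z)\,dz$. For almost every $t$, we find that the two sides of \eqref{eq:bal} have the same Laplace transform. This proves (a). \qed

\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}

For a function $h\geq0$ with $h(0)=0$, put $Qh(x)=\E[h(x-b)+h(Ub)]$, where $b$ has density $f/F(x)$ on $(0,x)$. If $Qh\le h-k_1+k_2$ with $k_1,k_2\ge0$, then summing over generations gives
\begin{equation}\label{eq:tele}
\E_x\sum_vk_1(x_v)\le h(x)+\E_x\sum_vk_2(x_v).
\end{equation}
Let $h_\gamma(x)=x^\gamma$. By (A1), the density of $b/x$ is $1+O(x)$ uniformly as $x\to0$. Hence
\[
Qh_\gamma(x)=x^\gamma\Big(\frac{1+\E U^\gamma}{1+\gamma}+O(x\wedge1)\Big),\qquad
Qh_1(x)=x-p^*\frac{H(x)}{F(x)}\le x-\frac{x\wedge1}{C}.
\]
Apply \eqref{eq:tele} to $h_1$ and then to $h_\gamma$, using $x_v\le x$. We get
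\begin{equation}\label{eq:sums}
\E_x\sum_v(x_v\wedge1)\le Cx,\qquad\E_x\sum_vx_v^\gamma\le C_\gamma x^\gamma(1+x)\quad(\gamma>\beta).
\end{equation}

Put $\Delta=Qh_\beta-h_\beta$, so that $|\Delta(x)|\le Cx^\beta(x\wedge1)$. Up to a positive factor, $\Delta(x)$ equals
\[
\int_0^1f(x\xi)\big((1-\xi)^\beta+\beta\xi^\beta-1\big)\,d\xi .
\]
The expression in parentheses is strictly concave, vanishes at $0$, and has integral zero. It is therefore first positive and then negative. Since $f$ is nonincreasing, $\Delta(x)\ge0$, with equality if $f$ is constant on $(0,x)$. With $G=\E\sum_v\delta_{x_v}$, it follows that the limit in \eqref{eq:c} exists and that
\begin{equation}\label{eq:W}
W=\E d^\beta+\int\Delta\,dG\in[\E d^\beta,\infty).
\end{equation}

\paragraph{Part (a).} For $y\le1$, take $h=\min(h_\beta,y^{\beta-1}h_1)$. Bound $Qh(x)$ by $Qh_\beta(x)$ when $x\ge y$, and by $y^{\beta-1}Qh_1(x)$ when $x<y$. This gives
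\[
Qh(x)\le h(x)-C^{-1}y^{\beta-1}x\one\{x<y\}+\Delta(x).
\]
By \eqref{eq:tele} and \eqref{eq:sums}, $\E_x\#\{v:y/2\le x_v<y\}\le Cx^\beta(1+x)y^{-\beta}$. Sum over dyadic intervals, and use \eqref{eq:sums} for the nodes of size at least one. For $y\le1$ we obtain
\begin{equation}\label{eq:first}
\E_xZ(y)\le u(x):=Cx^\beta(1+x)y^{-\beta},
\end{equation}
where we take $C\ge1$. The function $u$ is increasing, and $u(x)\ge1$ for $x>y$. Group the ordered pairs of nodes by their last common ancestor. Using \eqref{eq:sums} with $\gamma=2\beta$,
\[
\E_xZ(y)^2\le\E_x\sum_{v:\,x_v>y}\big(2u(x_v)+2u(x_v)^2\big)\le C(1+x)^5y^{-2\beta}.
\]
For $y\ge1$ we have $Z(y)\le Z(1)\one\{d>y\}$. Both claims now follow from (A2).

\paragraph{Part (b).} A \emph{chain} is a sequence $v,v0,v00,\dots$ that starts at the root or at a return. By (a), its sizes tend to zero, so it posts all of its initial size. The chains that start after $k$ returns have total expected initial size $(1-p^*)^kx$. Sum over $k\ge0$.

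\paragraph{Part (c).} By the definition of $G$,
\[
n(y)=\int_y^\infty f(z)\int_{x>z}\frac{G(dx)}{F(x)}\,dz .
\]
A chain crosses the level $z$ exactly once if it starts above $z$, and never otherwise. Therefore
\[
\int_{x>z}\frac{F(x)-F(x-z)}{F(x)}\,G(dx)=\P(d>z)+\E n(z/U).
\]
Combining these identities gives
\begin{equation}\label{eq:renew}
n(y)=\int_y^\infty\big(\E n(z/U)+\omega(z)\big)\frac{dz}z,\qquad
\omega(z)=\P(d>z)+\int_{x>z}\frac{zf(z)-F(x)+F(x-z)}{F(x)}\,G(dx).
\end{equation}
The last numerator has absolute value at most $z(f(0)-f(x))\le CzF(x)$. Thus $|\omega(z)|\le\P(d>z)+Cz\,\E Z(z)$, which is bounded and decays faster than every power.

Put $\tilde n(t)=e^{-\beta t}n(e^{-t})$ and $\tilde\omega(t)=e^{-\beta t}\int_{e^{-t}}^\infty\omega(z)\,dz/z$. Then \eqref{eq:renew} becomes
\[
\tilde n(t)=\tilde\omega(t)+\int_0^\infty e^{-\beta r}\,\E\big[U^\beta\,\tilde n\big(t-r-\log(1/U)\big);\ U>0\big]\,dr .
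\]
The kernel of this renewal equation has a density. Its mass is $\E U^\beta/\beta=1$, and its mean is $(1+\E[U^\beta\log(1/U)])/\beta$. The function $\tilde n$ is bounded and vanishes at $-\infty$, so iteration shows that it is the convolution of $\tilde\omega$ with the renewal measure. The function $\tilde\omega$ is continuous and decays exponentially at both ends, so it is directly Riemann integrable. By the key renewal theorem \cite[Ch.~XI]{Feller}, $\tilde n(t)$ converges as $t\to\infty$ to $\int\tilde\omega$ divided by the mean of the kernel.

To evaluate the integral, observe that
\[
\int_0^xz^{\beta-1}\,\frac{zf(z)-F(x)+F(x-z)}{F(x)}\,dz=\E b^\beta-\frac{x^\beta-\E(x-b)^\beta}{\beta}=\frac{\Delta(x)}\beta,
\]
where $b$ again has density $f/F(x)$ on $(0,x)$. Fubini's theorem applies by \eqref{eq:sums}. With \eqref{eq:W}, it gives $\int\tilde\omega=\beta^{-1}\int_0^\infty z^{\beta-1}\omega(z)\,dz=W/\beta^2$. This proves \eqref{eq:c}.

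\paragraph{Part (d).} Let $y\le1$ and $V(x)=x+\log^+(2x/y)$. For $x>y$, passing to the remainder lowers $V$ by at least $b+b/(2x)$, whose mean is at least $1/C$. Condition on the root size $d$. From any node $v$, the expected number of nodes larger than $y$ among $v,v0,v00,\dots$ is then at most
\[
\Lambda=C\big(1+d+\log(1/y)\big),
\]
and we may take $\Lambda\ge1$. The expected number of its descendants that are larger than $y$ and are reached through at most $k$ return edges is at most $(k+1)\Lambda^{k+1}$. Group pairs by their last common ancestor once more. By \eqref{eq:first} and (A2), the expected number of pairs in question is at most
\[
C_k\,\E\big[Z(y)\Lambda^{2k+2}\big]=O\big(y^{-\beta}\log^{2k+2}(1/y)\big)=o(y^{-2\beta})
\]
as $y\to0$. \qed

\end{document}
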